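# Convergent sum-product schedules for every mixture of trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-reweighted (TRW) free energies are convex, yet the sum-product algorithm that was introduced to minimize them need not converge. Meltzer, Globerson and Weiss showed that a suitable update order makes it converge when the trees are monotonic chains. They asked whether convergent schedules exist for a larger class of algorithms.

We remove the restriction on the trees. On every factor graph, a single explicit schedule makes the undamped reweighted sum-product updates converge to the global optimum, for every mixture of subtrees, all positive potentials and every initialization. The counting numbers of the variables may be negative. When weighted degrees and rescaled potentials are bounded, we also give a periodic schedule that reaches accuracy $\gamma$ in a number of updates polynomial in the size of the model and linear in $\log(1/\gamma)$. An example shows that "mixture of subtrees" cannot be weakened to "convex free energy".

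## 1 Introduction

The marginals of a graphical model are usually intractable, and are often approximated by optimizing a free energy over locally consistent beliefs. The TRW free energies of Wainwright *et al.* [15] are a standard choice. They are defined by a distribution over spanning trees, they are convex, and they bound the partition function. They also come with a simple variant of belief propagation whose fixed point is the optimum. That algorithm, however, has no general convergence guarantee.

One response is to change the algorithm. Oriented tree updates [3], norm-product propagation [5], decomposition solvers [7] and double-loop methods [6, 18] all converge, but they use different updates. A second response is to keep the updates and assume that the potentials make them a contraction [12].

A third response is to change only the *order* of the updates. Kolmogorov [8] did this for max-product TRW on monotonic chains. Meltzer *et al.* [11] placed this in a general framework, tree-consistency bound optimization (TCBO), which converges on region graphs with non-negative counting numbers. They concluded that sum-product TRW converges on monotonic chains under a forward-backward schedule. Other trees can be handled in TCBO by making each tree a region, but its steps are then no longer the TRW message updates. On the max-product side, the chain construction has since been extended to higher-order factors [9], and the iterates of several coordinate descent methods have been shown to converge [14]. For the unmodified sum-product updates, the guarantees we know of restrict either the potentials or the weights.

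In this paper we show that neither restriction is needed. We split the edges of the factor graph into layers and update them in nested loops, so that inner layers almost settle between two updates of an outer layer. We give a condition on the layers that guarantees linear convergence, with loop lengths that do not depend on the size of the graph (Theorem 1). Layers consisting of single edges always satisfy the condition. We then show that logarithmically many layers suffice (Theorem 2), which makes the schedule polynomial.

In particular, the original algorithm of [15] has a convergent schedule for *every* distribution over spanning trees (Corollary 2). Our results concern sum-product on factor graphs, and we make no claim about max-product.

## 2 Tree mixtures and the log-partition function

Consider a finite factor graph with at least one factor. Its node set $V$ consists of variables $i$, each with finitely many states, and factors $\alpha$, each on a nonempty set of variables. Its edge set $E$ consists of the pairs $e=(\alpha,i)$ with $i\in\alpha$. In sums over edges, $\alpha$ and $i$ denote the ends of $e$. The model is $p(x)\propto\exp\sum_{v\in V}\theta_v(x_v)$, with real-valued $\theta_v$.

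### 2.1 Negative counting numbers

A *subtree* is a connected acyclic subgraph that contains all the edges of each of its factors. A single variable is a subtree. A *tree mixture* gives a weight $w_\tau\ge0$ to every subtree $\tau$. We set

$$\kappa_v=\sum_{\tau\ni v}w_\tau,\qquad \rho_e=\sum_{\tau\ni e}w_\tau=\kappa_\alpha,$$

and require $\kappa_v>0$ for all $v$.

For a family $q=(q_v)_{v\in V}$ of distributions and an end $v$ of $e=(\alpha,i)$, let $q_{ev}$ be the marginal of $q_v$ on $x_i$. For $S\subseteq E$, we call $q$ *$S$-consistent* if $q_{e\alpha}=q_{ei}$ for all $e\in S$. The variational problem is to maximize

$$F(q)=\sum_v\langle q_v,\theta_v\rangle+\sum_v\kappa_vH(q_v)-\sum_{e\in E}\rho_eH(q_i)\tag{1}$$

over $E$-consistent $q$. The entropy in Eq. 1 is the $w$-weighted sum of the tree entropies. Its counting numbers are $c_\alpha=\kappa_\alpha$ and $c_i=\kappa_i-\sum_{\alpha\ni i}\kappa_\alpha$.

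Subtrees with at most one factor already give all counting numbers with $c_\alpha>0$ and $c_i\ge0$. Larger subtrees allow $c_i<0$. A distribution over spanning trees or forests gives TRW, with $\kappa_i=1$.

For $U\subseteq V$, let $S[U]$ be the set of edges of $S$ with both ends in $U$. Weights of sets are sums over their elements. Define the *slack* and the *degree* of $U$ by

$$s_S(U)=\kappa(U)-\rho(S[U]),\qquad d_S(U)=\sum_{e\in S}\rho_e\,|e\cap U|.$$

Let $\mathrm{comp}(\tau,U)$ be the number of components of the subgraph that $\tau$ induces on $U$. In a forest, this is the number of nodes minus the number of edges. Hence

$$s_S(U)\ \ge\ s_E(U)=\sum_\tau w_\tau\,\mathrm{comp}(\tau,U)\ \ge\ \kappa_v\qquad\text{for every }v\in U.\tag{2}$$

Write $\operatorname{osc}f=\max f-\min f$. Our rates are stated in terms of numbers $\Delta\ge 1$ and $B$ that satisfy the following bounds for all $v$, and of the size $n$:

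$$\sum_{e\ni v}\rho_e\le\Delta\kappa_v,\qquad \operatorname{osc}(\theta_v/\kappa_v)\le B,\qquad n=\frac{\kappa(V)}{\min_v\kappa_v}.$$

For pairwise TRW, $\Delta$ can be taken to be the larger of $2$ and the maximal expected degree in the random tree. The size $n$ is then at most twice the number of variables divided by $\min\rho_{ij}$. Throughout, $C$ denotes a positive constant that depends **only on $\Delta$ and $B$** and may change between occurrences.

### 2.2 Messages and reparameterization

Let $m_{ev}(x_i)$ be the log-message that enters $v$ along $e=(\alpha,i)$. Log-messages and log-beliefs are taken modulo additive constants. Define

$$b_v\propto\exp\Big(\frac{\theta_v+\sum_{e\ni v}\rho_em_{ev}}{\kappa_v}\Big),\qquad g_{ev}=\ln b_{ev},\qquad u_{ev}=g_{ev}-m_{ev}.$$

To *send* a message on $e$ is to perform one of the two updates

$$m_{e\alpha}\leftarrow u_{ei}=\ln b_i-m_{ei},\qquad m_{ei}\leftarrow u_{e\alpha}=\ln\sum_{x_{\alpha\setminus i}}\exp\Big(\frac{\theta_\alpha}{\kappa_\alpha}+\sum_{e'\ni\alpha,\ e'\ne e}m_{e'\alpha}\Big).\tag{3}$$

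These are the usual reweighted sum-product updates [6, 15, 17]. They do not change if $\theta$ and $w$ are multiplied by a common positive factor. In the estimates we therefore assume $\min_v\kappa_v=1$, so that $\rho_e\ge1$ and $\rho(E)\le\Delta n/2$.

We call $m$ *$S$-fixed* if no update on an edge of $S$ changes it. In that case $g_{e\alpha}=g_{ei}=m_{e\alpha}+m_{ei}$ for $e\in S$, so the beliefs are $S$-consistent. For $R\subseteq E$ write

$$\langle q,m\rangle_R=\sum_{e\in R}\sum_{v\in e}\rho_e\langle q_{ev},m_{ev}\rangle .$$

If $m$ is $S$-fixed and $q,q'$ are $S$-consistent, substituting the definition of $b_v$ gives the reparameterization identity

$$\sum_v\kappa_v\langle q_v-q'_v,\ln b_v\rangle-\sum_{e\in S}\rho_e\langle q_i-q'_i,\ln b_i\rangle=\sum_v\langle q_v-q'_v,\theta_v\rangle+\langle q-q',m\rangle_{E\setminus S}.\tag{4}$$

The *box* is the set of message vectors with $\operatorname{osc}m_{ei}\le B$ and $\operatorname{osc}m_{e\alpha}\le(\Delta+2)B$ for all $e$. The second update in Eq. 3 always returns a function of oscillation at most $B$. Once all messages into variables satisfy this bound, the first update returns a function of oscillation at most $(\Delta+2)B$. So the box is preserved by the updates, and it is reached after two passes that each send every message.

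In the box, the logarithms of all beliefs, and of their marginals and conditionals, have oscillation at most $\ln\Lambda$, where $\Lambda=\exp((\Delta+1)^2B)$.

### 2.3 Divergence bounds

We measure distances between families of beliefs by

$$D_S(q\|b)=\sum_v\kappa_v\mathrm{KL}(q_v\|b_v)-\sum_{e\in S}\rho_e\mathrm{KL}(q_i\|b_i).$$

The first part of the next lemma is a quantitative form of the subset condition for concavity studied by Loh and Wibisono [10].

**Lemma 1** *Let $q,b$ be $S$-consistent with $b>0$, and let $\lambda_v=\mathrm{KL}(q_v\|b_v)$. Then*

$$D_S(q\|b)=\int_0^\infty s_S(\{v:\lambda_v>t\})\,dt\ \ge\ \max_v\kappa_v\lambda_v.\tag{5}$$

*If $b,b'$ are the beliefs of $S$-fixed vectors $m,m'$, then*

$$D_S(q\|b)-D_S(q\|b')-D_S(b'\|b)=\langle q-b',m'-m\rangle_{E\setminus S},\tag{6}$$

$$D_S(b\|b')+D_S(b'\|b)=\langle b-b',m-m'\rangle_{E\setminus S}.\tag{7}$$

**Proof:** Marginalization does not increase KL divergence, so $\lambda_i=\min(\lambda_i,\lambda_\alpha)$ for $(\alpha,i)\in S$. This gives the integral, and Eq. 2 gives the inequality. For Eq. 6, apply

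$$\mathrm{KL}(q\|b)-\mathrm{KL}(q\|b')-\mathrm{KL}(b'\|b)=\langle q-b',\ln b'-\ln b\rangle\tag{8}$$

to each term, and use Eq. 4 for $m$ and for $m'$. Eq. 7 is the case $q=b$. □

**Lemma 2** *For every $m$ in the box there is a unique $S$-fixed vector that agrees with $m$ outside $S$, and it lies in the box. The beliefs of the unique $E$-fixed vector are the unique maximizer of Eq. 1.*

**Proof:** Updating all messages on $S$ simultaneously maps a compact convex slice of the box continuously into itself. Brouwer's theorem gives existence.

By Eqs. 5 and 7, two solutions have the same beliefs. The belief $b_\alpha$ determines the messages into $\alpha$, since they are functions of distinct variables. These in turn determine $m_{ei}=u_{e\alpha}$ for $e\in S$.

For $S=E$, Eq. 4 gives $F(q)=F(b)-D_E(q\|b)$, and Eq. 5 completes the proof. □

Let $|f|$ be the standard deviation of $f$ under the uniform distribution. This is a Euclidean norm on functions modulo constants. Suppose $\pi\propto e^f$ and $\pi'\propto e^{f'}$, where $f$ and $f'$ have oscillation at most $\ln\Lambda$. Each interpolant, proportional to $e^{(1-t)f+tf'}$, has density between $1/\Lambda$ and $\Lambda$ relative to the uniform distribution. The variance of a function $h$ under an interpolant therefore lies between $|h|^2/\Lambda$ and $\Lambda|h|^2$. The Hessian of the log-partition function is the covariance, so integrating along the segment gives

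$$\frac{|f-f'|^2}{2\Lambda}\le\mathrm{KL}(\pi\|\pi'),\qquad \langle\pi-\pi',h\rangle\le\Lambda\,|f-f'|\,|h|.\tag{9}$$

**Lemma 3** *Let $m,m'$ lie in the box and let $e=(\alpha,i)$. Put $\lambda_\alpha=\mathrm{KL}(b_\alpha\|b'_\alpha)$ and $\lambda_{e\alpha}=\mathrm{KL}(b_{e\alpha}\|b'_{e\alpha})$. Then*

$$|m_{e\alpha}-m'_{e\alpha}|^2\le C\lambda_\alpha,\qquad |u_{e\alpha}-u'_{e\alpha}|^2\le C(\lambda_\alpha-\lambda_{e\alpha}).$$

**Proof:** Distinct variables are independent under the uniform distribution. Thus $|\ln b_\alpha-\ln b'_\alpha|^2=\sum_{e'\ni\alpha}|m_{e'\alpha}-m'_{e'\alpha}|^2$, and Eq. 9 gives the first bound.

For the second, let $f=\sum_{e'\ni\alpha,\,e'\ne e}(m_{e'\alpha}-m'_{e'\alpha})$, normalized to have uniform mean zero. For each $x_i$, the logarithms of $b_\alpha(\cdot\mid x_i)$ and $b'_\alpha(\cdot\mid x_i)$ differ by $f$ up to a constant. The chain rule for KL divergence and Eq. 9 give $\lambda_\alpha-\lambda_{e\alpha}\ge|f|^2/(2\Lambda)$. By Eq. 3 and the mean value theorem, $u_{e\alpha}(x_i)-u'_{e\alpha}(x_i)$ is the mean of $f$ under an interpolant of the two conditionals. Its square is therefore at most $\Lambda|f|^2$. □

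## 3 Nested schedules and consistency

Let $0\le\epsilon\le1/4$. An *$\epsilon$-layering* of depth $L$ is a partition $E=E_0\cup\dots\cup E_L$ in which $E_0$ contains exactly one edge of each factor and, with $S_k=E_0\cup\dots\cup E_k$,

$$d_{E_k}(U)\le(1+\epsilon)\,s_{S_{k-1}}(U)\qquad\text{for all }U\subseteq V,\ 1\le k\le L.\tag{10}$$

Layerings always exist. Choose any $E_0$, and make each remaining edge a layer of its own, in any order. If $E_k=\{e\}$ and $e$ has an end in $U$, then $s_E(U)\ge\rho_e$ by Eq. 2. If both ends are in $U$, then $s_{S_{k-1}}(U)\ge s_E(U)+\rho_e\ge2\rho_e$. So this *single-edge layering* is a $0$-layering for every tree mixture.

---

**Algorithm 1** The nested schedule with loop length $N\ge1$

**Sweep(0):** Send the factor-to-variable messages on $E_0$, and then the variable-to-factor messages on $E_0$.

**Exchange($k$):** Send the variable-to-factor messages on $E_k$, and then the factor-to-variable messages on $E_k$.

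**Sweep($k$)**, for $k\ge1$:

1. Run Sweep($k-1$).
2. Repeat $N$ times: run Exchange($k$), and then Sweep($k-1$).

The algorithm runs Sweep($L$) repeatedly.

---

One run of Sweep($L$) sends every message and makes at most $2|E|(N+1)^L$ updates.

Let $P_km$ be the $S_k$-fixed vector given by Lemma 2. Note that $u_{e\alpha}$ depends only on the messages entering $\alpha$ along other edges, and $u_{ei}$ only on the messages entering $i$. Hence Sweep(0) computes $P_0m$ exactly, and every sweep ends in an $S_0$-fixed vector.

Taking $U=\{\alpha\}$ in Eq. 10 shows that a layer contains at most one edge of each factor. So Exchange($k$) sets $m\leftarrow\Pi u$ on $E_k$, where $\Pi$ swaps the two ends of each edge and $u$ is evaluated before the exchange.

We write $\|m\|_k^2=\sum_{e\in E_k}\sum_{v\in e}\rho_e|m_{ev}|^2$, and similarly for $g$ and $u$.

For $S_l$-consistent $q,b$, with $\lambda_v$ as in Lemma 1, Eqs. 5 and 10 give

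$$D_{S_l}(q\|b)\ge(1-\epsilon)\sum_{e\in E_j}\rho_e(\lambda_\alpha+\lambda_i)\qquad\text{for every }j>l.\tag{11}$$

The divergence also controls layer $l$ itself:

$$D_{S_l}(q\|b)\ge\frac1{2\Delta}\sum_{e\in E_l}\rho_e\lambda_\alpha.\tag{12}$$

For $l\ge1$, this follows from $D_{S_l}=D_{S_{l-1}}-\sum_{E_l}\rho_e\lambda_i$, Eq. 11, and $\lambda_i\le\lambda_\alpha$. For $l=0$, it follows from $D_{S_0}=\sum_i\kappa_i\lambda_i+\sum_{E_0}\rho_e(\lambda_\alpha-\lambda_i)$ and the definition of $\Delta$.

**Lemma 4 The sensitivity lemma:** *Let $l<k$. Let $m,m'$ be $S_l$-fixed vectors in the box that agree outside $S_l\cup E_k$, and put $a=\|m-m'\|_k$. Then*

$$D_{S_l}(b\|b')\le Ca^2,\qquad \|m-m'\|_l\le Ca,\qquad \|g-g'\|_j\le Ca\ \text{ for every }j>l.$$

**Proof:** Let $\Sigma=D_{S_l}(b\|b')+D_{S_l}(b'\|b)$. Both terms are non-negative. Eqs. 9 and 11, with the monotonicity of KL divergence under marginalization, give $\|g-g'\|_j^2\le C\Sigma$ for $j>l$. By Eqs. 7 and 9,

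$$\Sigma\le\Lambda\|g-g'\|_k\,a\le C\sqrt\Sigma\,a,$$

so $\Sigma\le Ca^2$. Finally, $m_{ei}=u_{e\alpha}$ on $E_l$, and likewise for $m'$. Lemma 3 and Eq. 12 therefore give $\|m-m'\|_l^2\le C\Sigma$. □

We first analyze a loop whose inner layers are solved exactly. Fix $k\ge1$, and fix the messages outside $S_k$ at values in the box. Given messages $x$ on $E_k$, also in the box, complete them to an $S_{k-1}$-fixed vector and apply Exchange($k$). Call the resulting messages on $E_k$ $\Gamma(x)$. Since $u=g-m$, Lemma 4 shows that $\Gamma$ is $C$-Lipschitz in $\|\cdot\|_k$. It fixes the restriction $x^*$ of the $S_k$-fixed vector to $E_k$.

The potential function in the next proof involves two consecutive iterates. The idea comes from the energy functions for synchronous threshold networks [4], and from viewing synchronous updates as alternating updates on a 2-cover [13]. Here the relevant cover joins two copies of the inner graph by crossed copies of the edges of $E_k$.

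**Lemma 5 The exchange lemma:** *There are $\epsilon_0\in(0,1/4]$ and an integer $t_0\ge1$, depending only on $\Delta$ and $B$, such that for every $\epsilon$-layering with $\epsilon\le\epsilon_0$ and every $x$ in the box,*

$$\|\Gamma^{t_0}(x)-x^*\|_k\le\tfrac14\|x-x^*\|_k.$$

**Proof:** All norms and pairings in this proof are on $E_k$, and $D=D_{S_{k-1}}$. Let $m^t$ and $m^*$ be the $S_{k-1}$-fixed vectors that complete $\Gamma^t(x)$ and $x^*$. Put $a_t=\|m^t-m^*\|$, so that $a_{t+1}\le Ca_t$. On $E_k$ we have

$$m^{t+1}=\Pi u^t,\qquad m^*=\Pi u^*,\qquad \Pi b^*=b^*,$$

where $\Pi$ acts on the edge marginals of a family of beliefs. Define

$$K(q\|b)=\sum_{e\in E_k}\sum_{v\in e}\rho_e\mathrm{KL}(q_{ev}\|b_{ev}),\qquad G=D-K.$$

Let $m,m'$ be any two of the vectors $m^t,m^*$, and let $q$ be $S_{k-1}$-consistent. Subtracting Eq. 8 for $K$ from Eq. 6 gives

$$G(q\|b)-G(q\|b')-G(b'\|b)=\langle q-b',u-u'\rangle.\tag{13}$$

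Moreover, $G$ is almost non-negative. With the $\lambda$'s computed for the pair $(b,b')$,

$$\begin{aligned}G(b\|b')&\ge\sum_{E_k}\rho_e(\lambda_\alpha-\lambda_{e\alpha})-\epsilon\sum_{E_k}\rho_e(\lambda_\alpha+\lambda_i)\\&\ge\frac1C\sum_{E_k}\rho_e|u_{e\alpha}-u'_{e\alpha}|^2-C\epsilon\|m-m'\|^2.\end{aligned}\tag{14}$$

The first line is Eq. 11. The second uses Lemma 3 for the first sum, and Eq. 11 with Lemma 4 for the second sum.

*Descent.* Define

$$W_t=D(b^*\|b^{t+1})+G(b^*\|b^t),\qquad \delta_t=\|g^{t+1}-\Pi g^t\|.$$

Since $K(b^*\|b^t)=K(b^*\|\Pi b^t)$, for $t\ge1$ we have

$$W_{t-1}-W_t=\big[K(b^*\|\Pi b^t)-K(b^*\|b^{t+1})\big]+\big[G(b^*\|b^{t-1})-G(b^*\|b^{t+1})\big].$$

By Eqs. 8 and 13, the two brackets equal

$$K(b^{t+1}\|\Pi b^t)+\langle b^*-b^{t+1},g^{t+1}-\Pi g^t\rangle\quad\text{and}\quad G(b^{t+1}\|b^{t-1})+\langle b^*-b^{t+1},u^{t-1}-u^{t+1}\rangle.$$

The pairings cancel, because $g^{t+1}=u^{t+1}+\Pi u^t$ and $\Pi g^t=\Pi u^t+u^{t-1}$. Eqs. 9 and 14 now give

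$$W_{t-1}-W_t=K(b^{t+1}\|\Pi b^t)+G(b^{t+1}\|b^{t-1})\ \ge\ \frac{\delta_t^2}{2\Lambda}-C\epsilon a_{t-1}^2.\tag{15}$$

*Error bound.* Eq. 7, and Eq. 13 with $q=b$, give

$$D(b^{t+1}\|b^*)+D(b^*\|b^{t+1})=\langle b^{t+1}-b^*,m^{t+1}-m^*\rangle,$$

$$G(b^t\|b^*)+G(b^*\|b^t)=-\langle b^t-b^*,u^t-u^*\rangle=-\langle\Pi b^t-b^*,m^{t+1}-m^*\rangle.$$

By Eq. 9, the sum of the right-hand sides is at most $\Lambda\delta_ta_{t+1}$. By Eq. 11 and Lemma 3, the first left-hand side is at least $C^{-1}\sum_{E_k}\rho_e|m^{t+1}_{e\alpha}-m^*_{e\alpha}|^2$. By Eq. 14 and $u^t_{e\alpha}=m^{t+1}_{ei}$, the second is at least $C^{-1}\sum_{E_k}\rho_e|m^{t+1}_{ei}-m^*_{ei}|^2-C\epsilon a_t^2$. Thus $a_{t+1}^2\le C\delta_ta_{t+1}+C\epsilon a_t^2$, which implies

$$a_{t+1}^2\le C\delta_t^2+C\epsilon a_t^2.\tag{16}$$

*Summation.* Since $G\le D$, Lemma 4 gives $W_0\le Ca_0^2$. Eq. 14 gives $W_T\ge-C\epsilon a_T^2$. Summing Eqs. 15 and 16 over $1\le t\le T$, and using $a_1\le Ca_0$, we obtain

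$$\sum_{t=0}^{T+1}a_t^2\le Ca_0^2+C\epsilon\sum_{t=0}^{T}a_t^2.$$

Choose $\epsilon_0$ so that $C\epsilon_0\le1/2$ in this inequality. Then $\sum_{t\ge0}a_t^2\le Ca_0^2$ for every starting point.

We finish by the standard argument of Datko [1]. Restarting at time $t'\le t$ shows that $a_t^2\le Ca_{t'}^2$. Summing over $t'$ gives $(t+1)a_t^2\le Ca_0^2$, and we take $t_0$ large enough. □

Next we replace the exact inner solutions by finite loops. The constants must not deteriorate with the depth. To achieve this we measure the error of each layer against its own fixed point, and bound a sum of errors by a maximum. Let

$$r_l(m)=\|m-P_lm\|_l,\qquad \sigma_k=\sum_{l=1}^kr_l,\qquad \mu_k=\max_{1\le l\le k}r_l,\qquad\sigma_0=\mu_0=0.$$

**Lemma 6 The nesting lemma:** *There are $\eta\in(0,1/2]$ and an integer $N_0\ge1$, depending only on $\Delta$ and $B$, with the following property. For every $\epsilon_0$-layering, every $N\ge N_0$ and every $k$, Sweep($k$) maps each $m$ in the box to a vector $m'$ with $\sigma_k(m')\le\eta\,\mu_k(m)$.*

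**Proof:** Lemma 4 has two consequences.

(i) If the messages on $E_k$ change by $a$ in norm, then each $r_l$ with $l<k$ changes by at most $Ca$. This follows by applying the lemma to the two values of $P_lm$.

(ii) Let $m$ be $S_0$-fixed, and let Exchange($k$) change its messages on $E_k$ from $x$ to $x^+$. Then

$$\|x^+-\Gamma(x)\|_k=\|g(m)-g(P_{k-1}m)\|_k\le\sum_{l=1}^{k-1}\|g(P_{l-1}m)-g(P_lm)\|_k\le C\sigma_{k-1}(m).$$

Indeed, $P_{l-1}m$ and $P_lm$ are both $S_{l-1}$-fixed, agree outside $S_l$, and differ on $E_l$ by $r_l(m)$.

We now use induction on $k$. The case $k=0$ is trivial. None of the constants $C$ below depends on $k$, $\eta$ or $N$.

Consider the state after $t$ repetitions in step 2 of Sweep($k$). Let $x^t$ be its messages on $E_k$, let $a_t=\|x^t-x^*\|_k$ be its value of $r_k$, and let $\zeta_t$ be its value of $\sigma_{k-1}$. The messages outside $S_k$ do not change, so $\Gamma$ and $x^*$ are the same throughout. We have $a_0\le\mu_k(m)$ and, by induction, $\zeta_0\le\eta\mu_k(m)$.

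By (ii), $\|x^{t+1}-\Gamma(x^t)\|_k\le C\zeta_t$, so $a_{t+1}\le C(a_t+\zeta_t)$. By (i) and induction,

$$\zeta_{t+1}\le\eta\big(\zeta_t+C(a_t+a_{t+1})\big)\le C\eta(a_t+\zeta_t).$$

Put $z_t=a_t+\zeta_t/\sqrt\eta$. Then $z_{t+1}\le Cz_t$ and $\zeta_t\le\sqrt\eta\,z_t$. As $\Gamma$ is Lipschitz and $t_0$ is a constant,

$$\|x^{t+t_0}-\Gamma^{t_0}(x^t)\|_k\le C\sum_{j=0}^{t_0-1}\zeta_{t+j}\le C\sqrt\eta\,z_t,\qquad \zeta_{t+t_0}/\sqrt\eta\le C\sqrt\eta\,z_t.$$

Lemma 5 therefore gives $z_{t+t_0}\le(\frac14+C\sqrt\eta)z_t$. Fix $\eta\le1/2$ so that this factor is at most $1/2$. Since $z_0\le2\mu_k(m)$,

$$\sigma_k(m')\le z_N\le C\,2^{-N/t_0}\mu_k(m).$$

Finally, fix $N_0$ so that $C\,2^{-N_0/t_0}\le\eta$. Neither choice depends on $k$. □

**Theorem 1** *Consider any factor graph, any tree mixture and any $\epsilon_0$-layering of depth $L$. Run Algorithm 1 from arbitrary messages, with a loop length $N\ge N_0$ that may vary between runs of Sweep($L$). Then the messages converge to the unique fixed point $m^*$, and the beliefs converge to the maximizer of Eq. 1. After $t+2$ runs,*

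$$\max_{e,v}|m_{ev}-m^*_{ev}|\le C^{L+1}\sqrt n\;2^{-t}.$$

**Proof:** After two runs the messages lie in the box, so $\mu_L\le C\sqrt n$. By Lemma 6, each further run at least halves $\mu_L$. Also $r_0=0$ at the end of each run.

Now change the messages outside $S_l$ from $m$ to $m^*$, one layer at a time. Since $P_lm^*=m^*$, Lemma 4 gives

$$\|m-m^*\|_l\le r_l(m)+\|P_lm-P_lm^*\|_l\le r_l(m)+C\sum_{k>l}\|m-m^*\|_k.$$

Downward induction on $l$ yields $\sum_l\|m-m^*\|_l\le C^{L+1}\mu_L(m)$. The bound follows because $\rho_e\ge1$, and Lemma 2 identifies the limit. □

## 4 Layerings of logarithmic depth

The length of a sweep is exponential in $L$, so we want few layers. The plan is to color the edges with a bounded number of colors, so that each color class satisfies Eq. 10 once a set of edges of half the weight is moved to outer layers. We then repeat this for the moved edges.

For $R\subseteq E$, let $R\langle U\rangle$ be the set of edges of $R$ with at least one end in $U$. The next proof uses a standard bottom-up partition of a tree, as in [2].

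**Lemma 7 The coloring lemma:** *Let $R\subseteq E$ and let $r\ge1$ be an integer. There are a partition of $R$ into $r^2$ classes $R_c$, possibly empty, and a vector $z\in\mathbb R_{\ge0}^V$ with $z(V)\le5\rho(R)/r$, such that*

$$\rho(R_c\langle U\rangle)\le s_E(U)+z(U)\qquad\text{for all }c\text{ and }U.$$

**Proof:** Root each subtree $\tau$ and split its edges into connected *pieces* as follows. While some node has at least $r$ remaining edges of $R$ below it, take a lowest such node $v$. Each branch at $v$, meaning an edge to a child together with all that remains below it, has at most $r$ edges of $R$. Cut off a union of branches with between $r$ and $2r-1$ edges of $R$, and make it a piece. What remains at the end is one last piece.

Let $z'_\tau(v)$ be the number of pieces cut off at $v$. Then $z'_\tau(V)\le|R\cap\tau|/r$.

Let $U'$ be a connected set of nodes of $\tau$. A piece that meets $U'$ and was not cut off at a node of $U'$ must contain the edge just above the top node of $U'$. If $U'$ contains the root, such a piece must instead be the last one. In either case there is at most one such piece. Hence any set $U$ meets at most $\mathrm{comp}(\tau,U)+z'_\tau(U)$ pieces.

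Color the edges of $R$ independently and uniformly with $r^2$ colors. An edge of $R\cap\tau$ *clashes* in $\tau$ if another edge of $R$ in its piece has the same color. This has probability at most $2/r$. Let $z''_\tau(v)$ count the clashing edges at $v$. The expectation of $z''_\tau(V)$ is at most $4|R\cap\tau|/r$. A piece has at most one non-clashing edge of each color, so

$$|R_c\langle U\rangle\cap\tau|\le\mathrm{comp}(\tau,U)+z'_\tau(U)+z''_\tau(U).$$

Sum this with weights $w_\tau$, put $z=\sum_\tau w_\tau(z'_\tau+z''_\tau)$, and use Eq. 2. Some coloring makes $z(V)$ no larger than its expectation. □

The next lemma turns the additive error $z(U)$ into a relative one. For a single tree it is, up to the constant, the familiar fact that deleting a few nodes leaves only light components. For a mixture, one set of nodes must serve all the trees together.

**Lemma 8 The separator lemma:** *For every $y\in\mathbb R_{\ge0}^V$ there is $Q\subseteq V$ with $\kappa(Q)\le4y(V)$ such that $y(U)\le s_E(U)$ for all $U\subseteq V\setminus Q$.*

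**Proof:** The function $\phi(U)=2y(U)-s_E(U)$ is supermodular, and $\phi(\emptyset)=0$. Let $\Phi(Q)=\max_{U\subseteq V\setminus Q}\phi(U)$, which lies in $[0,2y(V)]$. Start from $Q=\emptyset$, and keep adding any node $v$ whose addition lowers $\Phi$ by at least $\kappa_v/2$. When this stops, $\kappa(Q)\le4y(V)$.

Suppose that $y(U_0)>s_E(U_0)$ for some $U_0\subseteq V\setminus Q$. Let $W$ maximize $\phi$ over the subsets of $U_0$. Then $\phi(W)\ge\phi(U_0)>y(U_0)\ge y(W)$, so $W\neq\emptyset$. For $X\subseteq W$ define

$$\psi(X)=\phi(W)-\phi(W\setminus X)=2y(X)-\kappa(X)+\rho\big(E[W]\langle X\rangle\big)\ \ge0.$$

Let $v\in W$. By the stopping rule, some $U_v$ disjoint from $Q\cup\{v\}$ has $\phi(U_v)>\Phi(Q)-\kappa_v/2$. Supermodularity gives

$$\phi(W\cap U_v)\ge\phi(W)+\phi(U_v)-\phi(W\cup U_v)>\phi(W)-\kappa_v/2.$$

So the set $X_v=W\setminus U_v$ contains $v$ and satisfies

$$\psi(X_v)<\kappa_v/2.\tag{17}$$

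*A subcover.* Go through the nodes $v\in W$ in order of non-increasing $\kappa_v$. Discard $X_v$ if the other sets not yet discarded still cover $W$. Let $I$ index the sets that are kept. For $v\in I$, let $Z_v$ consist of the nodes of $X_v$ that lie in no other kept set. The sets $Z_v$ are disjoint.

When $X_v$ was kept, it was the only remaining set that covered some node $v'$. Either $v'=v$, or $X_{v'}$ had already been discarded. In both cases $\kappa_{v'}\ge\kappa_v$. As $v'\in Z_v$, Eq. 2 gives $s_E(Z_v)\ge\kappa_v$.

*Splitting the edges.* The inequalities $\psi\ge0$ are Hall's condition for the following assignment, which therefore exists by max-flow min-cut. Each weight $\rho_e$, $e\in E[W]$, is split into two non-negative shares, one for each end, so that every $v\in W$ receives a total of $\kappa_v-2y_v+\xi_v$ with $\xi_v\ge0$.

Among the shares on edges between $X$ and $W\setminus X$, let $\mathrm{own}(X)$ be the total held by $X$, and let $\mathrm{other}(X)$ be the total held by $W\setminus X$. Adding up the shares gives

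$$\psi(X)=\xi(X)+\mathrm{other}(X),\qquad \mathrm{own}(X)=s_E(X)-2y(X)+\xi(X).$$

In particular, $\xi(W)=\phi(W)>y(W)$.

Consider a share counted in $\mathrm{own}(Z_v)$. The far end of its edge lies in a kept set $X_{v'}$ with $v'\ne v$, and its holder does not lie in $X_{v'}$. So the share is also counted in $\mathrm{other}(X_{v'})$. Since the kept sets cover $W$,

$$\sum_{v\in I}\psi(X_v)\ge\xi(W)+\sum_{v\in I}\mathrm{own}(Z_v)>y(W)+\max\{0,\ \kappa(I)-2y(W)\}\ge\kappa(I)/2.$$

This contradicts Eq. 17. □

**Theorem 2** *For every tree mixture and every $\epsilon\in(0,1/4]$ there is an $\epsilon$-layering of depth*

$$L\le\lceil40\Delta^2/\epsilon\rceil^2\,\lceil\log_2(\Delta n)\rceil.$$

**Proof:** Choose any $E_0$. Put $R^0=E\setminus E_0$ and $r=\lceil40\Delta^2/\epsilon\rceil$. Given $R^j$, apply Lemma 7 to it, and then apply Lemma 8 with $y=z/\epsilon$. This gives classes $R^j_c$ and a set $Q^j$ with $\kappa(Q^j)\le\rho(R^j)/(2\Delta^2)$ such that

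$$\rho(R^j_c\langle U\rangle)\le(1+\epsilon)s_E(U)\qquad\text{whenever }U\cap Q^j=\emptyset.\tag{18}$$

Let $A^j$ be the set of factors that lie in $Q^j$ or contain a variable of $Q^j$. Let $R^{j+1}$ consist of the edges of these factors that are not in $E_0$. Then

$$\rho(R^{j+1})\le\Delta\kappa(A^j)\le\Delta^2\kappa(Q^j)\le\rho(R^j)/2.$$

Since $\rho(E)\le\Delta n/2$ and $\rho_e\ge1$, at most $\lceil\log_2(\Delta n)\rceil$ of the sets $R^j$ are nonempty. They need not be nested.

Label each edge outside $E_0$ by $(j,c)$, where $j$ is the largest index such that the edge lies in $R^j$, and $c$ is its color there. The layers are the nonempty label classes, in order of increasing $j$.

Let $E_k$ have label $(j,c)$, and put $S=S_{k-1}$. Neither $S$ nor $E_k$ meets $R^{j+1}$. So no edge of $E_k$ touches $A^j\cup Q^j$, and each factor $\alpha\in A^j$ has just one edge in $S$, of weight $\kappa_\alpha$.

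Given $U$, delete from it the factors of $A^j$, and then the variables of $Q^j$, which by then have no neighbors in $U$. This leaves $d_{E_k}(U)$ unchanged and does not increase $s_S(U)$. It therefore suffices to check Eq. 10 for $U$ disjoint from $Q^j$. For such $U$, Eq. 18 gives

$$d_{E_k}(U)=\rho(E_k\langle U\rangle)+\rho(E_k[U])\le(1+\epsilon)\big(s_E(U)+\rho(E_k[U])\big)\le(1+\epsilon)s_S(U).\qquad\square$$

## 5 Existing algorithms with new schedules

Heskes' algorithm [6], which is Algorithm 3 of [11], consists of the updates in Eq. 3. Its analysis as a TCBO algorithm requires $c_i\ge0$. The following holds for the counting numbers of any tree mixture.

**Corollary 1** *(a) Fix a factor graph and a single-edge layering, and use loop length $N=t$ in the $t$-th run of Sweep($L$). Under this one schedule, the updates in Eq. 3 converge to the optimum of Eq. 1 for all tree mixtures, all real $\theta$ and all initial messages.*

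*(b) For every tree mixture and every $B$ there is a periodic schedule with the following property. For all $\theta$ satisfying the bound $B$, all initial messages and all $\gamma\in(0,1)$, it reaches $\max_{e,v}|m_{ev}-m^*_{ev}|\le\gamma$ within $n^C\log(2/\gamma)$ updates.*

**Proof:** Every model has finite $\Delta$ and $B$, so in (a) Theorem 1 applies from run $N_0$ onward. For (b), take $N=N_0$ and the layering of Theorem 2 with $\epsilon=\epsilon_0$. Then $L\le C\log n$. Both the period $2|E|(N_0+1)^L$ and the prefactor in Theorem 1 are at most $n^C$. □

Now consider a pairwise model with $\kappa_i=1$, $\kappa_{ij}=\rho_{ij}$ and $\Psi=\exp\theta$. The original TRW algorithm [15] stores no variable-to-factor messages. Its update is

$$M_{i\to j}(x_j)\propto\sum_{x_i}\Psi_i(x_i)\,\Psi_{ij}^{1/\rho_{ij}}(x_i,x_j)\,\frac{\prod_{k\sim i,\ k\ne j}M_{k\to i}^{\rho_{ik}}(x_i)}{M_{j\to i}^{1-\rho_{ij}}(x_i)}.\tag{19}$$

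Each factor has exactly one edge outside $E_0$, so the layers $E_1,\dots,E_L$ partition the edges $ij$ of the original graph. To *activate* a layer is to apply Eq. 19 in parallel, in both directions, on all its edges. A *round* with loop length $N$ consists of the steps $t=1,\dots,(N+1)^L-1$. Step $t$ activates layer $1+\nu(t)$, where $\nu(t)$ is the number of trailing zeros of $t$ in base $N+1$.

**Corollary 2** *Consider any distribution over spanning trees or forests with all $\rho_{ij}>0$. Both parts of Corollary 1 hold for the undamped updates in Eq. 19, with rounds in place of runs of Sweep($L$).*

**Proof:** The steps of a round list the exchanges of Sweep($L$) in order. Each exchange starts from an $S_0$-fixed vector and is followed by Sweep(0).

Let $\alpha=ij$ have edges $e=(\alpha,i)\in E_0$ and $e'=(\alpha,j)\in E_k$. Before Exchange($k$) we have $m_{e\alpha}=u_{ei}$. The exchange stores $u_{e'j}$ in $m_{e'\alpha}$ and computes $m_{e'j}$ from $u_{ei}$. Sweep(0) then computes $m_{ei}$ from the stored $u_{e'j}$. The messages sent by factors outside the layer keep their values. So the effect on the factor-to-variable messages is exactly the activation of layer $k$.

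Conversely, after one round of Eq. 19 every edge has been updated. Define $m_{e'\alpha}$ to be the value of $u_{e'j}$ used in the last update of $ij$, and $m_{e\alpha}$ to be the current $u_{ei}$. This vector is $S_0$-fixed, and from then on the two algorithms coincide. □

Convex free energies form a larger class than tree mixtures [16], and Eq. 3 makes sense for arbitrary positive $\kappa_v$. Corollary 1 does not extend to that class.

**Proposition 1** *There are a model and positive weights $\kappa_v$ for which Eq. 1 is strictly concave, but no schedule of the updates in Eq. 3 converges to the fixed point if all initial messages are non-constant.*

**Proof:** Take one factor $\alpha$ on $x_1,x_2\in\{\pm1\}$, with $\theta_\alpha=2x_1x_2$ and $\theta_1=\theta_2=0$. Let $(\kappa_\alpha,\kappa_1,\kappa_2)=(1,2,\frac15)$. The entropy is $\frac15H(x_1,x_2)+\frac45H(x_1\mid x_2)+H(x_1)$, which is strictly concave.

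Identify each log-message with its coefficient of $x_i$, and let $\varphi(t)=\operatorname{artanh}(\tanh2\cdot\tanh t)$. The four updates form a cycle:

$$m_{1\to\alpha}\leftarrow-\tfrac12m_{\alpha\to1},\quad m_{\alpha\to2}\leftarrow\varphi(m_{1\to\alpha}),\quad m_{2\to\alpha}\leftarrow4m_{\alpha\to2},\quad m_{\alpha\to1}\leftarrow\varphi(m_{2\to\alpha}).$$

The round-trip map $f(t)=\varphi(4\varphi(-t/2))$ is odd and strictly decreasing, so zero is the only fixed point. Since $f'(0)=-2\tanh^22<-1$, there is $t_1>0$ with $|f(t)|\ge\min(|t|,t_1)$ for all $t$. Under any schedule, every value of $m_{\alpha\to1}$ is an iterate under $f$ of one of four nonzero numbers determined by the initial messages. It therefore stays bounded away from zero. □

## 6 Discussion

Meltzer *et al.* [11] found that the update order alone can make sum-product TRW converge on monotonic chains. We have shown that the same is true for every mixture of trees, and for factors of any size. The property of trees behind the convergence proof is Eq. 2: when one edge is removed, the rest of the graph has enough entropy to pay for both of its ends. This can fail for general convex free energies, as it does in Proposition 1.

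The result has limits. Unlike TCBO, the nested schedule is not shown to decrease a bound at every update. The universal schedule of Corollary 1(a) has exponentially long sweeps. The exponent in Corollary 1(b) depends on $\Delta$ and $B$ and is large as derived, so we do not claim a speed advantage over algorithms with modified updates [3, 5, 7].

Two questions remain. One is whether every tree mixture has a periodic schedule that works for potentials of all strengths. The other is whether a nested schedule makes max-product TRW converge on arbitrary trees. The inner fixed points are no longer unique in that case, so Lemma 5 would need a different argument.
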